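\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\newcommand{\wid}{\mathrm{wd}}
\allowdisplaybreaks

\begin{document}

\title{Polynomially Small Width of the Bhattacharyya, Capacity and Error-Probability Orders of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we bound the width of partial orders (POs) that compare the $N$ synthesized channels of a polar code over every binary memoryless symmetric channel (BMSC). For all sufficiently large $N$, the synthesized channels split into at most $N^{0.82}$ fixed chains along which the Bhattacharyya parameter and the capacity are monotone for every BMSC. With $N^{0.87}$ chains, the bit-error probability is monotone as well. The information set can therefore be found exactly by evaluating that many channels, whereas the two classical degradation rules leave about $N/\log^{3/2}N$. For the binary erasure channel (BEC), $N^{0.76}$ chains suffice. Conversely, at least $N^{0.72}$ chains are needed for large $N$, even if one considers only BECs with erasure probability in a fixed interval.
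\end{abstract}

\section{Introduction}\label{s1}
A polar code \cite{arikan} of length $N=2^n$ sends information over the most reliable of $N$ synthesized channels. Their reliabilities can be computed by density evolution \cite{mori} or by its quantized versions \cite{talvardy}. The ranking depends on the underlying channel $W$, so this work must be repeated when $W$ changes.

Some comparisons hold for every $W$. The two classical ones are the degradation rules $0\preceq1$ and $01\preceq10$ \cite{schurch,bardet}. Mondelli, Hassani and Urbanke \cite{mhu} showed that the saving offered by a PO is governed by its \emph{width}, the least number of chains that cover it, because one binary search settles a whole chain. The two rules generate a PO of width $\Theta(N/\log^{3/2}N)$, so they save a polylogarithmic factor. It was pointed out in \cite{mhu} that new POs could save more.

Many further comparisons are known for the BEC \cite{wu,dc,lin,wangchin,wangdragoi}. Yao \emph{et al.} \cite{yao} defined the POs $\preceq_Z$ and $\preceq_P$, which compare only the Bhattacharyya parameter or the bit-error probability, and transferred BEC comparisons to them. At $N=1024$ this raises the share of comparable pairs from about $63\%$ to about $72\%$. These works leave open how much such POs can save as $N$ grows. To our knowledge, no width bound of the form $N^{1-c}$ with $c>0$ was known, even for the BEC.

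In this paper, we show that the saving is a power of $N$, and we bound the power from both sides. Table \ref{t1} lists the results, including those for the analogous capacity order $\preceq_I$. The lower bound also bears on a suggestion in \cite{yao}, to compare channels only in a target noise regime: it still holds when the erasure probability of a BEC is confined to any fixed interval.

\begin{table}[htbp]
\caption{Width of the POs for all sufficiently large $N$}\label{t1}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{PO}&\textbf{Lower bound}&\textbf{Upper bound}&\textbf{Source}\\ \hline
generated by $0\preceq1$, $01\preceq10$&$\Omega(N/\log^{3/2}N)$&$O(N/\log^{3/2}N)$&\cite{mhu}\\ \hline
$\preceq_{BEC}$&$N^{0.72}$&$N^{0.76}$&Theorems \ref{upper}, \ref{lower}\\ \hline
$\preceq_Z$, $\preceq_I$&$N^{0.72}$&$N^{0.82}$&Theorems \ref{upper}, \ref{lower}\\ \hline
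$\preceq_P$&$N^{0.72}$&$N^{0.87}$&Theorems \ref{upper}, \ref{lower}\\ \hline
\end{tabular}
\end{table}

The Hamming weight of the index is monotone along a chain, so long chains consist mostly of comparisons at equal weight. We give an explicit test for such comparisons, in which an advantage in the first few polarization steps outweighs a long tail of later differences. For $\preceq_Z$ the test rests on the bounds of \cite{yao}. The transfer from the BEC to $\preceq_P$ in \cite{yao} costs one unit of weight, so for $\preceq_P$ and $\preceq_I$ we prove a new extremal inequality that costs none. An antichain must fail the test at every node of its prefix tree, and this forces it to be small. For the lower bound, we show that the reliability curves of two typical indices cannot be too close, so that few of them fit into one chain.

The rest of the paper is arranged as follows. Section \ref{s2} recalls the POs and the known inequalities that we use. Section \ref{s3} states the new comparisons and the width bounds, and ends with examples. Section \ref{s4} concludes. The longer proofs are in the Appendix.

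\subsection*{Notations and definitions}
The letters $\alpha,\gamma,\tau,\eta,\zeta$ denote polarization paths, that is, binary strings. A path $\alpha$ has length $|\alpha|$, complement $\bar\alpha$, $n_0(\alpha)$ zeros and $n_1(\alpha)$ ones. We call $n_1(\alpha)$ its weight.

For BMSCs $W$ and $Q$, let $W\boxplus Q$ be their check-node combination, and let $W\otimes Q$ be the channel that observes one bit through both. Then $W^0=W\boxplus W$, $W^1=W\otimes W$ and $W^{\alpha\gamma}=(W^\alpha)^\gamma$. We write $B_d$ for the binary symmetric channel (BSC) with crossover probability $(1-d)/2$.

The capacity, Bhattacharyya parameter and bit-error probability are $I$, $Z$ and $P_e$. We put $H=1-I$ and $T=2P_e$. On $[0,1]$ define
\[
Z_0(x)=2x-x^2,\qquad Z_1(x)=x^2,\qquad Z_{\alpha\gamma}=Z_\gamma\circ Z_\alpha,\qquad L_0(x)=\sqrt{Z_0(x^2)}.
\]
Thus $Z_\alpha(x)$ is the erasure probability of $\mathrm{BEC}(x)^\alpha$, and
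\begin{equation}\label{dual}
1-Z_\alpha(x)=Z_{\bar\alpha}(1-x).
\end{equation}

\section{Known Partial Orders and Inequalities}\label{s2}
\subsection{Channel Degradation and Extremal Bounds}
We write $W\preceq Q$ if $W$ is degraded with respect to $Q$. Every BMSC is equivalent to a mixture of BSCs, its \emph{components}, in which the receiver knows the component used. The following facts are standard; see \cite[Ch.~4]{mct}.

\begin{proposition}\label{standard}
Let $W,Q$ be BMSCs.
\begin{enumerate}
\item The operations $\boxplus$ and $\otimes$ preserve degradation, and degradation cannot decrease $Z$, $H$ or $T$.
\item $W\boxplus Q\preceq W$, and $B_{1-T(W)}\preceq W\preceq\mathrm{BEC}(T(W))$.
\item $1-T$ is multiplicative under $\boxplus$, and $Z$ is multiplicative under $\otimes$.
\item $T\le H\le Z$, $\;Z^2\le H$, and $Z^2+(1-T)^2\le1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{yaobounds}
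\cite{yao} For every BMSC $W$ and every path $\alpha$,
\[
\sqrt{Z_\alpha(Z(W)^2)}\le Z(W^\alpha)\le Z_\alpha(Z(W)),\qquad T(W^\alpha)\ge Z_\alpha(T(W)).
\]
\end{proposition}

\subsection{Partial Orders and Their Width}
\begin{definition}
We write $\gamma\preceq_Z\alpha$ if $Z(W^\gamma)\ge Z(W^\alpha)$ for every BMSC $W$. Replacing $Z$ by $H$ or by $T$ defines $\preceq_I$ or $\preceq_P$, respectively. For an interval $J\subseteq[0,1]$ of positive length, we write $\gamma\preceq_J\alpha$ if $Z_\gamma\ge Z_\alpha$ on $J$. The case $J=[0,1]$ is $\preceq_{BEC}$.
\end{definition}

Each of $\preceq_Z,\preceq_I,\preceq_P$ implies $\preceq_{BEC}$, which implies $\preceq_J$. All these relations are POs, since distinct paths have distinct polynomials $Z_\alpha$ \cite[Lemma 3]{wangdragoi}. Replacing $W$ by $W^\tau$ shows that the first four are preserved when a common prefix $\tau$ is added to both paths.

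A \emph{chain} is a set of pairwise comparable paths, and an \emph{antichain} is a set of pairwise incomparable ones. For a PO $\le$, let $\wid_n(\le)$ be the largest size of an antichain in $\{0,1\}^n$. By Dilworth's theorem \cite{dilworth}, this is also the least number of chains that partition $\{0,1\}^n$.

\section{Width of the Partial Orders for BMSC}\label{s3}
\subsection{POs Between Paths of Equal Weight}
\begin{definition}
The \emph{cost} $S$ of a path is defined by
\[
S(\text{empty path})=1,\qquad S(0\eta)=1+S(\eta),\qquad S(1\eta)=S(\eta)/2.
\]
\end{definition}

Let $m=2^{n_1(\alpha)}$ and $\lambda\in[0,1]$. Since $Z_0(x)\le2x$ and $Z_0(\lambda x)\ge\lambda Z_0(x)$, induction on $|\alpha|$ gives
\begin{align}
Z_\alpha(x)&\le\tfrac12\big(2^{S(\alpha)}x\big)^m,\label{cost}\\
Z_\alpha(\lambda x)&\ge\lambda^mZ_\alpha(x).\label{scale}
\end{align}
The right side of \eqref{cost} is the lowest-order term of $Z_\alpha$. It was computed in \cite{beiu} and used in \cite{wangdragoi} to obtain necessary conditions for $\preceq_{BEC}$. We use it to obtain sufficient conditions. For $u\in(0,1)$, put
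\[
E_u^{m,m'}(x)=\begin{cases}\frac12(x/u)^m,&x\le u,\\[2pt] 1-\frac12\big(\frac{1-x}{1-u}\big)^{m'},&x\ge u.\end{cases}
\]

\begin{lemma}\label{envelope}
Let $m=2^{n_1(\alpha)}$ and $m'=2^{n_0(\alpha)}$. If $u\le2^{-S(\alpha)}$, then $Z_\alpha\le E_u^{m,m'}$ on $[0,1]$. If $1-u\le2^{-S(\bar\alpha)}$, then $Z_\alpha\ge E_u^{m,m'}$ on $[0,1]$.
\end{lemma}
\pf For $x\le u$ the first claim follows from \eqref{cost}. In particular $Z_{\bar\alpha}(1-u)\ge\frac12$. For $x\ge u$, \eqref{dual} and \eqref{scale} give $1-Z_\alpha(x)\ge(\frac{1-x}{1-u})^{m'}Z_{\bar\alpha}(1-u)$, which completes the first claim. The second is the first applied to $\bar\alpha$ and $1-u$. \e

\begin{theorem}\label{ruleZ}
Let $\alpha,\gamma$ have the same length and the same weight, and put $a=2^{-S(\alpha)}$, $b=2^{-S(\bar\gamma)}$.
\begin{enumerate}
\item If $a+b\ge1$, then $\gamma\preceq_{BEC}\alpha$.
\item If $\alpha$ starts with $1$ and $a^2+b\ge1$, then $\gamma\preceq_Z\alpha$.
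\end{enumerate}
\end{theorem}
\pf Let $m,m'$ be as in Lemma \ref{envelope} and let $u=1-b$, so that $Z_\gamma\ge E_u^{m,m'}$. In part 1 we have $u\le a$, hence $Z_\alpha\le E_u^{m,m'}$.

In part 2 write $\alpha=1\eta$, so that $u\le a^2=2^{-S(\eta)}$. Let $v=Z(W)^2$. By Proposition \ref{yaobounds} and Lemma \ref{envelope},
\[
Z(W^\alpha)\le Z_\eta(v)\le E_u^{m/2,m'}(v),\qquad Z(W^\gamma)^2\ge Z_\gamma(v)\ge E_u^{m,m'}(v).
\]
If $v\le u$, then $Z(W^\alpha)\le\frac12(v/u)^{m/2}\le Z(W^\gamma)$. If $v\ge u$, the two envelopes agree, and we obtain the stronger bound
\begin{equation}\label{strong}
Z(W^\alpha)\le Z(W^\gamma)^2\qquad\text{whenever }Z(W)^2\ge1-b.
\end{equation}
\e

Now we consider $H$ and $T$. On very good channels the ratios $H/Z$ and $T/Z$ can be arbitrarily small, so bounds on $Z$ do not suffice. We measure $W$ by its repetitions instead. For $\Phi\in\{H,T\}$, define
\[
\|W\|_m=\Phi(W^{\otimes m})^{1/m}.
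\]
Then $\|W\|_m\le Z(W)$ and $\|W^1\|_m=\|W\|_{2m}^2$. The next proposition shows that this quantity obeys nearly the same extremal inequalities as $Z$, with a loss that does not depend on $W$.

\begin{proposition}\label{sandwich}
There is an absolute constant $c\in(0,1]$ such that, for $\Phi\in\{H,T\}$, every BMSC $W$ and every $m\in\{1,2,4,8,\dots\}$,
\begin{equation}\label{onestep}
(cm^{-3})^{1/m}L_0(\|W\|_m)\le\|W^0\|_m\le2\|W\|_m.
\end{equation}
Consequently, for every path $\alpha$, with $m=2^{n_1(\alpha)}$ and $y=\|W\|_m$,
\begin{equation}\label{pathbound}
(cm^{-3})^{n_0(\alpha)}\sqrt{Z_\alpha(y^2)}\le\Phi(W^\alpha)\le\tfrac12\big(2^{S(\alpha)}y\big)^m.
\end{equation}
\end{proposition}
\pf See Appendix \ref{A}. \e

\begin{theorem}\label{ruleP}
For every $\varepsilon>0$ there is $m_\varepsilon$ with the following property. Let $\alpha,\gamma$ have the same length $k$ and the same weight $w$, where $2^w\ge\max\{k^2,m_\varepsilon\}$. Put $a=2^{-S(\alpha)}$, $b=2^{-S(\bar\gamma)}$.
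\begin{enumerate}
\item If $\alpha$ starts with $1$ and $a^2+b\ge1+\varepsilon$, then $\gamma\preceq_I\alpha$.
\item If $a^2+b^2\ge1+\varepsilon$, then $\gamma\preceq_P\alpha$.
\end{enumerate}
\end{theorem}
\pf See Appendix \ref{B}. \e

\subsection{Upper Bounds on the Width}
Two paths of equal weight in an antichain must fail these tests at the position where they first differ. The next lemma counts the sets with this property.

\begin{lemma}\label{count}
Let $(\sigma,\rho)$ be one of $(4,\,1.691)$, $(2.75,\,1.765)$ and $(1.95,\,1.827)$, and let $n,w_0\ge1$. Let $\mathcal A$ be a set of paths with a common length $k\le n$ and a common weight. Suppose that
\begin{equation}\label{sparse}
S(\eta)+S(\bar\zeta)>\sigma\qquad\text{whenever }\tau1\eta,\ \tau0\zeta\in\mathcal A\text{ and }n_1(1\eta)\ge w_0.
\end{equation}
Then $|\mathcal A|\le2n^{w_0}\rho^k$.
\end{lemma}
\pf See Appendix \ref{C}. \e

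\begin{theorem}\label{upper}
For all sufficiently large $n$, with $N=2^n$,
\[
\wid_n(\preceq_{BEC})\le N^{0.76},\qquad
\wid_n(\preceq_Z\cap\preceq_I)\le N^{0.82},\qquad
\wid_n(\preceq_Z\cap\preceq_I\cap\preceq_P)\le N^{0.87}.
\]
\end{theorem}
\pf Use the three pairs $(\sigma,\rho)$ of Lemma \ref{count} for the three POs, in order. Let $w_0=\lceil2\log_2n\rceil$ and $\varepsilon=0.001$, and assume $n^2\ge m_\varepsilon$. Suppose that an antichain of constant weight violates \eqref{sparse}. Then $\alpha=1\eta$ and $\gamma=0\zeta$ satisfy $a^2b^2\ge2^{-\sigma}$. By the inequality of arithmetic and geometric means,
\begin{align*}
\sigma=4:&\quad a+b\ge2\sqrt{ab}\ge1,\\
\sigma=2.75:&\quad a^2+b\ge3(a^2b^2/4)^{1/3}\ge3\cdot2^{-19/12}>1+\varepsilon,\\
\sigma=1.95:&\quad a^2+b\ge a^2+b^2\ge2ab\ge2^{0.025}>1+\varepsilon.
\end{align*}
Theorems \ref{ruleZ} and \ref{ruleP} then make $\tau\gamma$ and $\tau\alpha$ comparable, a contradiction. So Lemma \ref{count} applies to each of the $n+1$ weight classes of an antichain, and the width is at most
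\begin{equation}\label{explicit}
2(n+1)n^{w_0}\rho^n=N^{\log_2\rho+o(1)}.
\end{equation}
The three values of $\log_2\rho$ are less than $0.758$, $0.8197$ and $0.8695$. \e

\begin{corollary}\label{construct}
Let $N$ be sufficiently large. For every BMSC $W$ and every $K$, the $K$ best synthesized channels in terms of $Z$, or of $I$, can be found by evaluating that parameter exactly on at most $N^{0.82}$ synthesized channels. For $P_e$, at most $N^{0.87}$ evaluations suffice. The same bounds hold for finding all synthesized channels that are better than a given threshold.
\end{corollary}
\pf Fix a partition into $M$ chains, with $M$ bounded by \eqref{explicit}. For a threshold, one binary search per chain suffices, as in \cite{mhu}.

For a given $K$, break ties by a fixed linear extension of the PO and work in rounds. Evaluate the middle undecided element of each chain. Take as pivot the median of these elements, weighted by the numbers of undecided elements in their chains, and locate the pivot in every chain by binary search. This gives its rank, and so decides at least a quarter of the undecided paths. In total $O(Mn^2)$ evaluations are used. The slack in the exponents absorbs the factor $n^2$. \e

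\begin{remark}
The proof uses only the comparisons of Theorems \ref{ruleZ} and \ref{ruleP}, with common prefixes. The chains can therefore be computed from these explicit rules by bipartite matching \cite{mhu}, in time polynomial in $N$ and once for all channels. Like \cite{mhu}, Corollary \ref{construct} counts channel evaluations and not running time. The improvement is asymptotic: at practical lengths, \eqref{explicit} is weaker than the bound of \cite{mhu}.
\end{remark}

\subsection{A Lower Bound on the Width}
\begin{theorem}\label{lower}
There is an absolute constant $C$ such that, for every interval $J\subseteq[0,1]$ of positive length and all $n$ sufficiently large in terms of $J$,
\[
\wid_n(\preceq_J)\ge n^{-C}e^{n/2}=N^{1/(2\ln2)}/(\log_2N)^C.
\]
Since $1/(2\ln2)=0.7213\ldots$, each of $\preceq_{BEC}$, $\preceq_Z$, $\preceq_I$ and $\preceq_P$ has width at least $N^{0.72}$ for large $N$.
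\end{theorem}
\pf See Appendix \ref{D}. \e

The same bound follows for any PO that is valid on all BECs in an interval. It limits methods whose only prior knowledge is such a PO, and it says nothing about other construction algorithms. The exponent is the one in the lower bound of Hassani, Alishahi and Urbanke \cite{hau} on the number of unpolarized BECs, and our proof uses their computation.

\subsection{Examples}
\begin{enumerate}
\item $001110\preceq_{BEC}110001$, since $S(110001)=7/8$ and $2\cdot2^{-7/8}>1$.
\item $00011110\preceq_Z11100001$, since $S(11100001)=9/16$ and $4^{-9/16}+2^{-9/16}>1$. The two degradation rules cannot give this, because the worse path has more ones among its first seven symbols.
\item Let $8\mid n$, and consider all concatenations of the blocks $0^41^4$ and $1^40^4$. By induction each has cost at most $64/15$, so those starting with $1^40^4$ have cost at most $31/60$. The family is closed under complement, and $4^{-31/60}+2^{-31/60}>1$. Applying Theorem \ref{ruleZ} at the first differing block shows that its $N^{1/8}$ members of length $n$ form a chain of $\preceq_Z$, in lexicographic order. A chain generated by the two degradation rules has at most $n(n+1)/2+1$ members \cite{mhu}.
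\end{enumerate}

\section{Conclusion}\label{s4}
We have shown that, for large $N$, the POs defined by the Bhattacharyya parameter, the capacity and the bit-error probability have width between $N^{0.72}$ and $N^{0.87}$, with the sharper upper bounds listed in Table \ref{t1}. Channel-independent comparisons thus save a power of $N$ in the number of evaluations needed to construct a polar code.

We have not determined the exact exponents. For the BEC the remaining range is $[0.7213,0.758]$. It contains the numerical value $0.7242$ of the exponent for the number of unpolarized channels \cite{hau}, and it is natural to ask whether the two exponents coincide.

\appendices
\section{Proof of Proposition \ref{sandwich}}\label{A}
We allow mixtures of BSCs of any finite total mass. The parameters $Z,H,T$ extend linearly to them, and $\boxplus,\otimes$ extend bilinearly. The power $U^{\otimes0}$ is the useless channel of mass one.

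Let $P_U$ be the distribution of the log-likelihood ratio $\ell$ of $U$ given input $0$, and let $\mu_U(d\ell)=e^{-\ell/2}P_U(d\ell)$. This is a symmetric measure on $\mathbb R$ of mass $Z(U)$, and $\mu_{U\otimes V}=\mu_U*\mu_V$. Its Fourier transform $\hat\mu_U$ is real, and $|\hat\mu_U|\le Z(U)$. We have
\[
T(U)=\int e^{-|\ell|/2}\,\mu_U(d\ell),\qquad H(U)=\int e^{\ell/2}\log_2(1+e^{-\ell})\,\mu_U(d\ell).
\]
Fourier inversion turns these into
\begin{equation}\label{fourier}
T(U)=\int_{\mathbb R}\frac{\hat\mu_U(\omega)\,d\omega}{2\pi(\omega^2+\frac14)},\qquad
H(U)=\int_{\mathbb R}\frac{\hat\mu_U(\omega)\,d\omega}{4\ln2\,(\omega^2+\frac14)\cosh\pi\omega}.
\end{equation}
The second formula uses $\int_0^\infty x^{s-1}\ln(1+x)\,dx=\pi/(s\sin\pi s)$ at $s=-\frac12+i\omega$. We need only that both kernels in \eqref{fourier} are positive.

\begin{lemma}\label{conc}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $m\ge4$ and let $U$ have mass at most one. Suppose that every component of $U$ has Bhattacharyya parameter at most $t$, and that $Z(U)\ge t/(2m^2)$. Then $T(U^{\otimes j})\ge c_1m^{-3}Z(U)^j$ for all even $j\in[0,m]$.
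\end{lemma}
\pf We may assume $j\ge2$ and $t>0$. Delete the components with parameter below $t/(2m^3)$. This does not increase $T(U^{\otimes j})$, and it multiplies $Z(U)^j$ by at least $(1-1/m)^m\ge\frac14$.

A BSC with parameter $z$ has log-likelihood ratios $\pm\ell$, where $z/2\le e^{-\ell/2}\le z$. So after the deletion, $|\ell|$ ranges over an interval of length $\Lambda=2\ln(4m^3)$. The measure $\nu=\mu_U^{*j/2}$ is then carried by $j/2+1$ intervals of length $j\Lambda/2$. These meet $O(m^2\log m)$ of the cells $[i,i+1)$, $i\in\mathbb Z$. By the symmetry of $\nu$ and the Cauchy--Schwarz inequality,
\[
T(U^{\otimes j})=\iint e^{-|\ell-\ell'|/2}\,\nu(d\ell)\,\nu(d\ell')\ge e^{-1/2}\sum_i\nu([i,i+1))^2\ge\frac{Z(U)^j}{O(m^2\log m)}.
\]
\e

\textbf{Lower bound in \eqref{onestep}.} Let $y=\|W\|_m$, and note that $L_0(y)\le\sqrt2\,y$. For $m\le2$ the bound follows from $W^0\preceq W$, provided $c\le\frac12$. Let $m\ge4$ and $\delta=1/m$.

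If $Z(W)\ge\delta$, apply Lemma \ref{conc} to $W^0$ with $t=1$. Since $\Phi\ge T$ and $Z(W^0)\ge L_0(Z(W))\ge L_0(y)$, we get $\Phi((W^0)^{\otimes m})\ge c_1m^{-3}L_0(y)^m$.

Now let $Z(W)<\delta$. Split $W=A+R$, where $R$ consists of the worst components and has mass $\delta$; an atom may be divided for this purpose. For some $t\in[0,1]$, the components of $A$ have parameter at most $t$ and those of $R$ have parameter at least $t$. As $m$ is even,
\[
(\hat\mu_A+\hat\mu_R)^m\le(Z(A)+|\hat\mu_R|)^m\le(Z(A)+\hat\mu_R)^m+(Z(A)-\hat\mu_R)^m.
\]
Integrating against the positive kernel in \eqref{fourier} gives
\begin{equation}\label{expand}
y^m\le2\sum_{j\text{ even}}\binom mj Z(A)^{m-j}\,\Phi(R^{\otimes j}).
\end{equation}

We bound $\Phi((W^0)^{\otimes m})$ from below by a multiple of the same sum. Let $V$ be the BSC with Bhattacharyya parameter $t$, and put
\[
A'=A+\delta^2V,\qquad W'=A'+(1-\delta)R,\qquad U=A'\boxplus A',\qquad \kappa=\sqrt{2-4\delta}\ge1.
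\]
Then $W'$ has mass one and $W\preceq W'$. Hence $Z(A')\le\delta$. The mass $p$ of $A'$ lies in $[1-\delta,1]$. Proposition \ref{yaobounds}, applied to the channel $A'/p$ and the path $0$, gives
\[
Z(U)\ge Z(A')\sqrt{2p^2-Z(A')^2}\ge\kappa Z(A')=\kappa\big(Z(A)+\delta^2t\big).
\]
The components of $U$ have parameter at most $2t$. So Lemma \ref{conc} applies to $U$, with $2t$ in place of $t$.

The mixture $(W')^0$ is the sum of $U$, of $2(1-\delta)A'\boxplus R$, and of a nonnegative remainder. Expand its $m$-th power, and keep the terms with no remainder and with an even number $j$ of factors $A'\boxplus R$. By Proposition \ref{standard}, replacing such a factor by $pR$ does not increase $\Phi$. Upgrading a channel $Q'$ to $\mathrm{BEC}(T(Q'))$ shows that $\Phi(Q\otimes Q')\ge\Phi(Q)T(Q')$, and this inequality extends to any masses by scaling. Since $2p(1-\delta)\ge\kappa^2\ge\kappa$, we obtain
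\begin{align*}
\Phi((W^0)^{\otimes m})
&\ge\sum_{j\text{ even}}\binom mj\kappa^j\,\Phi(R^{\otimes j})\,T(U^{\otimes(m-j)})\\
&\ge c_1m^{-3}\kappa^m\sum_{j\text{ even}}\binom mj Z(A)^{m-j}\,\Phi(R^{\otimes j})
\;\ge\;\tfrac12c_1m^{-3}\kappa^my^m,
\end{align*}
where the last step is \eqref{expand}. Finally $\kappa^m=2^{m/2}(1-2/m)^{m/2}\ge2^{m/2}/4$. So $c=c_1/8$ works in all cases.

\textbf{Upper bound in \eqref{onestep}.} Fix a BMSC $Q$, and let $h(p)=\Phi(B_{1-2p}\otimes Q)$ for $p\in[0,\frac12]$. Forgetting which of two BSCs was used is a degradation, so $h$ is concave. Also $h(0)=0$, so $h(p)/p$ is nonincreasing. Combining crossover probabilities $p,p'$ by $\boxplus$ gives a crossover probability $p''\in[\max\{p,p'\},\,p+p']$. Therefore $h(p'')\le h(p)+h(p')$. Averaging over components yields $\Phi(W^0\otimes Q)\le2\Phi(W\otimes Q)$. Apply this to the $m$ factors in turn.

\textbf{Proof of \eqref{pathbound}.} We use induction on $|\alpha|$, for all $W$ at once. For the empty path all three terms equal $y$. For $\alpha=1\eta$, apply the hypothesis to $W^1$ and $\eta$, using $\|W^1\|_{m/2}=y^2$.

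For $\alpha=0\eta$, apply it to $W^0$ and $\eta$. By \eqref{onestep}, $y'=\|W^0\|_m$ lies in $[\lambda L_0(y),\,2y]$, where $\lambda^m=cm^{-3}$. The upper bound follows from $S(\alpha)=1+S(\eta)$. The lower bound follows from \eqref{scale}, which gives
\[
Z_\eta(y'^2)\ge Z_\eta(\lambda^2Z_0(y^2))\ge\lambda^{2m}Z_\alpha(y^2).
\]
\e

\section{Proof of Theorem \ref{ruleP}}\label{B}
The following lemma is the basic step of the stringy-tree comparison of Evans, Kenyon, Peres and Schulman \cite{ekps}. We recall its proof.

\begin{lemma}\label{stringy}
For every BMSC $Q$, every $\theta\in[0,1]$ and every path $\alpha$, we have $Q^\alpha\boxplus B_{\theta^{m'}}\preceq(Q\boxplus B_\theta)^\alpha$, where $m'=2^{n_0(\alpha)}$.
\end{lemma}
\pf By induction it suffices to treat paths of length one. For $\alpha=0$ the two channels are equivalent. For $\alpha=1$, conditioning on components reduces the claim to
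\[
(B_{d_1}\otimes B_{d_2})\boxplus B_\theta\preceq B_{\theta d_1}\otimes B_{\theta d_2},
\]
and we may assume $d_1\ge d_2$ and $d_1>0$. The left side is equivalent to $B_\theta$ followed by $B_{d_1}\otimes B_{d_2}$. With symbols $\pm1$, each side is then a sign-symmetric channel $X\to(Y_1,Y_2)$, and is determined by the means of $XY_1$, $XY_2$ and $Y_1Y_2$.

The first two means are $\theta d_1,\theta d_2$ on both sides. The third is $d_1d_2$ on the left and $\theta^2d_1d_2$ on the right. On the right, replace $Y_2$ by a copy of $Y_1$ sent through $B_{d_2/d_1}$. This keeps the first two means and changes the third to $d_2/d_1$. Since $\theta^2d_1d_2\le d_1d_2\le d_2/d_1$, making the replacement with a suitable probability gives the left side. \e

Put $m=2^w$ and $m'=2^{k-w}$. Choose $m_\varepsilon$ so that $(cm^{-3})^{\sqrt m}(1+\varepsilon)^{m/2}\ge1$ for all $m\ge m_\varepsilon$.

\textbf{Good channels.} Let $\Phi\in\{H,T\}$, let $1-b\le u\le a^2-\varepsilon$, and suppose that $Z(W)^2\le u$. Then $y=\|W\|_m$ satisfies $y^2\le u$, so Lemma \ref{envelope} gives $Z_\gamma(y^2)\ge\frac12(y^2/u)^m$. We have $a^2/u\ge1+\varepsilon$ and $k\le\sqrt m$. By \eqref{pathbound},
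\begin{equation}\label{good}
\Phi(W^\gamma)\ge(cm^{-3})^k\Big(\frac{a^2}{u}\Big)^{m/2}\cdot\frac12\Big(\frac ya\Big)^m\ge\frac12\Big(\frac ya\Big)^m\ge\Phi(W^\alpha).
\end{equation}

\textbf{Part 1.} If $Z(W)^2\le1-b$, use \eqref{good} with $u=1-b$. Otherwise \eqref{strong} and Proposition \ref{standard} give
\[
H(W^\alpha)\le Z(W^\alpha)\le Z(W^\gamma)^2\le H(W^\gamma).
\]

\textbf{Part 2.} If $Z(W)^2\le1-b^2$, use \eqref{good} with $u=1-b^2$. Otherwise $d=1-T(W)$ satisfies $d<b$. By Proposition \ref{yaobounds}, \eqref{dual} and \eqref{cost},
\[
1-T(W^\gamma)\le Z_{\bar\gamma}(d)\le\tfrac12(d/b)^{m'}.
\]
On the other hand $B_b\boxplus B_{d/b}=B_d\preceq W$, so Lemma \ref{stringy} gives
\[
1-T(W^\alpha)\ge(d/b)^{m'}\big(1-T(B_b^\alpha)\big).
\]
Since $Z(B_b)=\sqrt{1-b^2}\le a$, we have $T(B_b^\alpha)\le Z_\alpha(a)\le\frac12$. Hence $T(W^\alpha)\le T(W^\gamma)$. \e

\section{Proof of Lemma \ref{count}}\label{C}
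We use a potential function, in the spirit of the upper bounds on the number of unpolarized channels in \cite{hau}. Here it is evaluated at the least cost of a set of paths. Put $s_*=\sigma/3$.

\begin{lemma}\label{potential}
For each of the three pairs $(\sigma,\rho)$, there is a nonincreasing function $f:\mathbb R\to(0,1]$, equal to $1$ on $(-\infty,s_*]$, such that $f(1)\ge\frac12$ and
\begin{align}
f(s-1)+f(2s)&\le\rho f(s)&&\text{for }s\ge s_*,\label{fa}\\
f(s)+f(s')&\le\rho&&\text{for }s+s'\ge\sigma.\label{fb}
\end{align}
\end{lemma}
\pf Let $f(s)=F(s-s_*)$, where $F$ is defined as follows. It equals $1$ on $(-\infty,0]$ and takes the values in Table \ref{t2} at $1,2,3,4$. It satisfies $F(i+1)=rF(i)$ for integers $i\ge4$, and it is linear between consecutive integers. Then $F$ is nonincreasing, it is convex on $[1,\infty)$, and $f(1)\ge F(1)>\frac12$.

\begin{table}[htbp]
\caption{The function $F$ and the ratios $q$, rounded upwards}\label{t2}
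\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|cccc|c|ccccccc|}
\hline
$s_*$&$F(1)$&$F(2)$&$F(3)$&$F(4)$&$r$&$q(0)$&$q(t_0)$&$q(1)$&$q(2)$&$q(3)$&$q(4)$&$q(5)$\\ \hline
$4/3$&.765&.520&.335&.210&.61&1.684&--&1.691&1.686&1.677&1.669&1.685\\
$11/12$&.742&.481&.293&.173&.58&1.764&1.761&1.764&1.764&1.764&1.764&1.765\\
$13/20$&.733&.462&.272&.155&.56&1.827&1.818&1.827&1.827&1.827&1.826&1.826\\ \hline
\end{tabular}
\end{table}

Inequality \eqref{fa} says that
\[
q(t):=\frac{F(t-1)+F(2t+s_*)}{F(t)}\le\rho\qquad\text{for }t\ge0.
\]
Cut $[0,\infty)$ at the integers, and also at $t_0=(1-s_*)/2$ if $s_*<1$. On each piece, $F(t-1)+F(2t+s_*)-\rho F(t)$ is convex, so it suffices to check the endpoints. For integers $i\ge5$ we have $q(i)=r^{-1}+r^{i-5}(q(5)-r^{-1})\le q(5)$. The remaining values are in Table \ref{t2}.

By monotonicity, \eqref{fb} reduces to $F(t)+F(s_*-t)\le\rho$ on $[0,s_*]$. This function is piecewise linear and symmetric about $s_*/2$. So it suffices to check $t=0$, where it equals $q(0)$, and, when $s_*=4/3$, also $t=1$, where it is less than $1.687$. \e

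For a nonempty set $\mathcal A$, let $s(\mathcal A)=\min_{\alpha\in\mathcal A}S(\alpha)$ and $\bar s(\mathcal A)=\min_{\alpha\in\mathcal A}S(\bar\alpha)$. Put $D=2n^{w_0}$. We prove the stronger bound
\begin{equation}\label{induct}
|\mathcal A|\le D\rho^k\min\{f(s(\mathcal A)),\,f(\bar s(\mathcal A))\}
\end{equation}
by induction on $k$.

Suppose first that the common weight is below $w_0$, which includes the case $k=0$. Then $|\mathcal A|\le n^{w_0}$. Every path of length $k$ has cost at most $k+1$. Also $\rho f(s)\ge f(s-1)$ for every $s$, so $\rho^kf(k+1)\ge f(1)\ge\frac12$. This proves \eqref{induct}.

Otherwise write $\mathcal A=0\mathcal A_0\cup1\mathcal A_1$. Both $\mathcal A_0$ and $\mathcal A_1$ have constant weight and satisfy \eqref{sparse}. If both are nonempty, then \eqref{sparse} with empty $\tau$ gives $s(\mathcal A_1)+\bar s(\mathcal A_0)>\sigma$. By induction and \eqref{fb},
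\[
|\mathcal A|\le D\rho^{k-1}\big(f(s(\mathcal A_1))+f(\bar s(\mathcal A_0))\big)\le D\rho^k.
\]
If one of them is empty, the bound $|\mathcal A|\le D\rho^k$ is immediate.

Let $s=s(\mathcal A)$. If $s\le s_*$, then $f(s)=1$ and we have shown $|\mathcal A|\le D\rho^kf(s)$. If $s>s_*$, we use $s(\mathcal A_0)\ge s-1$ and $s(\mathcal A_1)\ge2s$ for the nonempty parts. By induction and \eqref{fa},
\[
|\mathcal A|\le D\rho^{k-1}\big(f(s-1)+f(2s)\big)\le D\rho^kf(s).
\]
The argument for $\bar s(\mathcal A)$ is the same, with $\mathcal A_0$ and $\mathcal A_1$ exchanged. \e

\section{Proof of Theorem \ref{lower}}\label{D}
We give each typical path a mass, such that the total mass is $\Omega(e^{n/2})$ while every chain has mass $n^{O(1)}$. Let $\psi(y)=1/(1+e^{-y})$, and define
\[
g_\alpha=\psi^{-1}\circ Z_\alpha^{-1}\circ\psi,\qquad\text{so that}\qquad g_{\tau\eta}=g_\tau\circ g_\eta.
\]
The mass of $\alpha$ will be $g_\alpha'(0)$.

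\begin{lemma}\label{distortion}
For every path $\alpha$ we have $0<g_\alpha'\le1$, $|(\ln g_\alpha')'|\le1$ and $|g_\alpha(y)|\le|y|+|\alpha|$. The average of $\ln g_\alpha'(0)$ over $\{0,1\}^n$ is at least $n(\frac12-\ln2)-2$.
\end{lemma}
\pf With $v=\sqrt{\psi(y)}$, direct computation gives $g_1'=(1+v)/2$ and $(\ln g_1')'=v(1-v)/2$. Also $g_0(y)=-g_1(-y)$ and $g_1(0)=\ln(1+\sqrt2)<1$. This proves the first and third claims, and shows that $|(\ln g_i')'|\le1-g_i'$ for $i=0,1$. By induction and the chain rule, $|(\ln g_{\tau i}')'|\le g_i'+(1-g_i')=1$.

The last claim follows the computation in \cite{hau}. Let $Y$ be a random variable such that $\psi(Y)$ is uniform on $(0,1)$. Since $Z_0(x)+Z_1(x)=2x$, the variable $g_i(Y)$ has the same law as $Y$ when $i$ is an independent uniform bit. So for a uniform path $\alpha$, the chain rule gives
\[
\mathbb E\ln g_\alpha'(Y)=n\int_0^1\ln\frac{1+\sqrt x}{2}\,dx=n\big(\tfrac12-\ln2\big).
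\]
Replacing $Y$ by $0$ changes this by at most $\mathbb E|Y|=2\ln2<2$. \e

Let $l=\lceil2\log_2n\rceil$. Call a path of length $n$ \emph{tame} if it has no run of more than $l$ equal symbols. At most a fraction $n2^{-l}\le1/n$ of the paths are not tame. Since $\ln g_\alpha'(0)\le0$, its average over tame paths is at least $(n(\frac12-\ln2)-2)/(1-1/n)$. Jensen's inequality gives
\begin{equation}\label{mass}
\sum_{\alpha\text{ tame}}g_\alpha'(0)=\Omega(e^{n/2}).
\end{equation}
If $\eta$ is a substring of a tame path, then $S(\eta)$ and $S(\bar\eta)$ are at most $l(1+\frac12+\cdots)+1=2l+1$. Put
\[
\Gamma=2^{2l+1}\le8n^4,\qquad \xi=\frac1{4n\Gamma^2},\qquad \mathcal Y=\psi^{-1}([\xi/2,\xi]).
\]
The next lemma shows that two paths with different first symbols have well separated curves.

\begin{lemma}\label{rigid}
Let $1\eta$ and $0\zeta$ be suffixes of tame paths, with the same weight $w$. Write $G_\alpha=Z_\alpha^{2^{-w}}$ for either of them. Then
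\[
\int_{\mathcal Y}\big|G_{1\eta}(\psi(y))-G_{0\zeta}(\psi(y))\big|\,dy\ge\xi^2/64.
\]
\end{lemma}
\pf Let $0<x\le\xi$. For either path $\alpha$, put $x_i=Z_{\alpha_1\cdots\alpha_i}(x)$, with $x_0=x$. The chain rule gives
\[
x\,(\ln G_\alpha)'(x)=\prod_{i:\,\alpha_i=0}\Big(1-\frac{x_{i-1}}{2-x_{i-1}}\Big).
\]
For $\alpha=0\zeta$, the first factor shows that the product is at most $1-x/2$. For $\alpha=1\eta$, every zero comes after a one, so \eqref{cost} gives $x_{i-1}\le(\Gamma x)^2$ in each factor. The product is then at least $1-n\Gamma^2x^2\ge1-x/4$.

Hence $\Delta=\ln(G_{1\eta}/G_{0\zeta})$ satisfies $\Delta'\ge\frac14$, and therefore $\int_{\xi/2}^{\xi}|\Delta|\,dx\ge\xi^2/64$. By \eqref{scale}, $G_\alpha(x)\ge x$, so $|G_{1\eta}-G_{0\zeta}|\ge x|\Delta|$. The claim follows because $dy=dx/(x(1-x))\ge dx/x$ when $x=\psi(y)$. \e

\textbf{The mass of a chain.} Let $J_n=[\psi(-2n),\psi(2n)]$, and define
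\[
\Psi(\alpha)=\sum_{j=0}^n\int_{-2n}^{2n}Z_\alpha(\psi(y))^{2^{-j}}\,dy\;\in\;[0,\,4n(n+1)].
\]
Every integrand is monotone along a chain of $\preceq_{J_n}$.

Let $\alpha\ne\gamma$ be tame paths of equal weight that are comparable under $\preceq_{J_n}$. Write $\alpha=\tau\alpha'$ and $\gamma=\tau\gamma'$, where $\alpha'$ and $\gamma'$ start with different symbols. All contributions to $\Psi(\alpha)-\Psi(\gamma)$ have the same sign. Keep only the term $j=n_1(\alpha')$ and the range $g_\tau(\mathcal Y)$, which lies in $[-2n,2n]$ for large $n$ by Lemma \ref{distortion}. A change of variables gives
\[
|\Psi(\alpha)-\Psi(\gamma)|\ge\int_{\mathcal Y}\big|G_{\alpha'}(\psi(y))-G_{\gamma'}(\psi(y))\big|\,g_\tau'(y)\,dy.
\]
Let $y^*=g_{\alpha'}(0)$, so that $Z_{\alpha'}(\psi(y^*))=\frac12$. By \eqref{cost} and \eqref{dual}, $\psi(y^*)\in[1/\Gamma,\,1-1/\Gamma]$, and hence $|y^*|\le\ln\Gamma$. For $y\in\mathcal Y$ we have $|y|\le\ln(2/\xi)$. So Lemma \ref{distortion} gives
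\[
g_\tau'(y)\ge\frac{\xi}{2\Gamma}\,g_\tau'(y^*)\ge\frac{\xi}{2\Gamma}\,g_\tau'(y^*)\,g_{\alpha'}'(0)=\frac{\xi}{2\Gamma}\,g_\alpha'(0).
\]
Together with Lemma \ref{rigid}, this yields
\[
|\Psi(\alpha)-\Psi(\gamma)|\ge\frac{\xi^3}{128\,\Gamma}\,g_\alpha'(0).
\]
Apply this to consecutive tame members of one weight in a chain. The differences of $\Psi$ telescope, so these members have total mass at most $1+512\,\Gamma n(n+1)/\xi^3=n^{O(1)}$. There are $n+1$ weights, so all tame members of a chain have total mass $n^{O(1)}$. By \eqref{mass} and Dilworth's theorem,
\begin{equation}\label{Jn}
\wid_n(\preceq_{J_n})\ge n^{-O(1)}e^{n/2}.
\end{equation}

\textbf{A fixed interval.} Take $u<v$ in $J$. By polarization \cite{arikan}, the fraction of paths $\eta$ with $Z_\eta(u)\le\frac18$ tends to $1-u$ as the length grows, and the fraction with $Z_\eta(v)\ge\frac78$ tends to $v$. These limits add up to more than one, so some fixed path $\eta$ has both properties.

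Let $\tau=\eta(01)^j$ with $j=\lceil\log_2(3n)\rceil$. We have $Z_{01}(x)\le4x^2$ and $1-Z_{01}(x)\le4(1-x)^2$. Hence $Z_\tau(u)$ and $1-Z_\tau(v)$ are at most $2^{-3n}/4\le\psi(-2n)$. So $Z_\tau(J)\supseteq J_{n'}$, where $n'=n-|\tau|$. Adding the prefix $\tau$ to an antichain of $\preceq_{J_{n'}}$ in $\{0,1\}^{n'}$ therefore gives an antichain of $\preceq_J$ in $\{0,1\}^n$. Since $|\tau|\le3\log_2n$ for large $n$, the theorem follows from \eqref{Jn}. \e

\end{document}
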